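# Dynamic clustering on the line: tangled clusters without crossing trajectories

Claude

*Autonomous unpublished manuscript*

In the dynamic $k$-clustering problem, moving points are partitioned into $k$ clusters at each of $T\geqslant 2$ time steps, and one pays for the diameters of the clusters and for every change of cluster. We consider points on a line that never overtake each other, and ask how tangled the optimal clusters can be and how much the tangling saves. We show that, for every $k\geqslant 3$, two clusters can be forced to interleave in any prescribed pattern. This refutes the laminar structure suggested by Fernandes, Oshiro and Schabanel. The same construction shows that the problem is strongly NP-hard for every fixed $k\geqslant 4$. The savings are nevertheless limited: requiring all clusters to be intervals multiplies the optimal cost by at most $\min(3k,\lceil\log_2T\rceil)$. This gives a polynomial-time constant-factor approximation for such points when $k$ is fixed.

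## 1 Introduction

Groups found in an evolving network are informative only if they persist for some time. Fernandes, Oshiro and Schabanel [6] expressed this requirement by adding, to the sum of the diameters of the clusters, a charge for each point that changes cluster. For points on a line, they gave an exact algorithm that is polynomial when both the number $k$ of clusters and the horizon $T$ are fixed.

They also examined trajectories that do not cross. One would then expect each cluster to be an interval of consecutive points. They found that intervals suffice when $k=2$ or $T=2$, but not when $k=4$ and $T=3$. They suggested that optimal clusters might still be *laminar*, with spans that are pairwise disjoint or nested. They also gave an algorithm that finds the best laminar solution in time polynomial in $T$ and in the number of points, for fixed $k$. In this article we ask how far from intervals the optimal clusters can be, both in shape and in cost.

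Later work on evolving metrics, for facility location [4, 1] and for the sum of radii [2], charges for opening a cluster instead of bounding the number of clusters. Two other works compare general solutions with contiguous ones. Fernandes and Oshiro [5] show that, for points moving at constant speeds on a line, well-separated clusters lose a factor of at most $1+\lfloor k/2\rfloor$; their points never change cluster. Räcke, Schmid and Zabrodin [8, Lemma 3.4] simulate a sequence of balanced partitions of a ring by segments, with a loss logarithmic in the capacity of a part; they allow larger and more numerous parts. To our knowledge, the laminarity and the complexity of the non-crossing case have remained open, and the cost of imposing intervals has not been considered.

**Our results.** All of them concern non-crossing trajectories on the line. We first show that three clusters suffice to force any interleaving of two of them, so that optimal solutions need not be laminar (Theorem 5). We then prove strong NP-hardness for every fixed $k\geqslant4$ (Theorem 7). Finally, we show that any solution can be turned into one made of intervals, with no larger span and with instability multiplied by at most $\min(3k,\lceil\log_2T\rceil)$. For $T=3$ the factor improves to $3/2$, which is tight (Theorem 10).

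## 2 Dynamic $k$-clustering with non-crossing trajectories

### 2.1 Definition

We use the model of [6]. Point $i\in[n]=\{1,\dots,n\}$ has position $p_i^t\in\mathbb R$ at time $t\in[T]$. Throughout, $T\geqslant2$ and the trajectories are *non-crossing*: $p_1^t\leqslant\dots\leqslant p_n^t$ for all $t$.

A *dynamic $k$-clustering* $\mathcal C$ gives, for each $t$, a partition $(C_1^t,\dots,C_k^t)$ of $[n]$ into labelled, possibly empty, clusters. Its *span* is the sum of the diameters of all the $C_l^t$. Its *instability* is the number of pairs $(i,t)$ such that $i$ has different labels at times $t$ and $t+1$. Its *cost* is its span plus $c$ times its instability, where $c>0$ is given. It is *non-overlapping* if every $C_l^t$ is an interval of $[n]$.

We describe instances by placing, at each time, *walls* between some pairs of consecutive points. A clustering *respects* the walls if no cluster ever has points on both sides of a wall present at that time.

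### 2.2 Example

The following example quantifies the phenomenon of [6, Fact 7].

**Fact 1** *There is an instance with $k=4$ and $T=3$ that has a solution of cost $2$, while every non-overlapping solution costs at least $3$.*

*Proof.* Take three groups $D,E,F$ of three points each and two single points $a,b$, with the following walls at times $1,2,3$:
$$D\mid a\mid E\mid b\,F,\qquad D\mid a\,E\,b\mid F,\qquad D\,a\mid E\mid b\mid F .$$
Each wall is a gap of length $3$, all other gaps have length $0$, and $c=1$. Give each group its own cluster, and let the fourth cluster be $\{a\}$, then $\{a,b\}$, then $\{b\}$. Point $b$ starts with $F$ and point $a$ ends with $D$. The cost is $2$.

A solution of cost less than $3$ respects the walls, and each group contains a point that never changes cluster. These points occupy three distinct clusters. This forces the assignments above at times $1$ and $3$. If the solution is non-overlapping, $a$ and $b$ cannot both be in the fourth cluster at time $2$. One of them is then in the cluster of $E$ and changes twice, while the other changes at least once. The cost is thus at least $3$, a contradiction. ∎

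## 3 Tangled optimal clusterings

### 3.1 Walls and sweeps

Walls can be enforced with distinct points and small integer coordinates.

**Lemma 2** *Consider walls that some dynamic $k$-clustering respects. Let $c=knT$ and $p_i^t=i+cnT\cdot q_i^t$, where $q_i^t$ is the number of walls to the left of $i$ at time $t$. Then every optimal clustering respects the walls and has minimum instability among those that do. This minimum is $\lfloor\mathrm{OPT}/c\rfloor$, where $\mathrm{OPT}$ is the optimal cost.*

*Proof.* A clustering that respects the walls has span less than $c$ and instability at most $n(T-1)$, so it costs less than $cnT$. Any other clustering has span at least $cnT$. ∎

Fix $k\geqslant3$. A *schedule* consists of positive integer weights $u_1,\dots,u_m$ and a sequence of $r$ *windows*. Each window is a nonempty interval of $[m]$, divided into nonempty subintervals called *cells*. We impose two conditions:

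- the left ends of the windows are nondecreasing, and so are the right ends;
- each $j\in[m]$ belongs to an odd number $N_j$ of windows.

The windows containing $j$ are then consecutive. Earlier windows lie to the left of $j$, and later ones to its right. Write $u(U)=\sum_{j\in U}u_j$, and set
$$w=2kr,\qquad b_j=\frac{3N_j+1}{2},\qquad B=w\sum_{j=1}^m u_jb_j,\qquad W=B+w\,\bigl(u([m])+1\bigr).$$

The instance of the schedule has, from left to right, $k-2$ single points called *sentinels*, followed by groups $G_0,G_1,\dots,G_{m+1}$. The groups $G_0$ and $G_{m+1}$ have $W$ points each, and $G_j$ has $wu_j$ points for $j\in[m]$. *Wall $x$* is the wall between $G_x$ and $G_{x+1}$.

Time consists of $r$ *sweeps*, one for each window in order, with a *pause* before, between and after them.

- The sweep of a window with cells $(x_0,x_1],\dots,(x_{q-1},x_q]$ lasts $q+1$ steps. Each step has a single wall: first $x_q$, then $x_{q-1}$, and so on down to $x_0$.
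- A pause lasts one step and has a wall immediately to the right of each sentinel. The first pause also has wall $0$, and the last pause also has wall $m$.

The positions and $c$ are given by Lemma 2. The *own sweeps* of $G_j$ are those of the windows containing $j$, numbered from $1$ to $N_j$.

During its own sweeps and the pauses between them, a point is denied in turn the cluster of $G_{m+1}$, the cluster of $G_0$, and all the others. This resembles the cyclic request sequences of paging [9]. The point must change cluster once for every two denials, and it can do so in either of two phases. We use this phase as one bit of memory.

**Lemma 3** *Let $U\subseteq[m]$. Suppose that at most $k-2$ cells are selected in each window, so that each $j\notin U$ is in a selected cell in all its odd own sweeps, and each $j\in U$ in all its even own sweeps. Then some clustering respects the walls and has instability less than $B+w(u(U)+1)$, hence less than $W$.*

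*Proof.* Keep $G_0$ in a cluster $L$ and $G_{m+1}$ in a cluster $R$. Call the other $k-2$ clusters *spare*. The sentinels occupy the spare clusters during pauses and join $L$ during sweeps. They make $2r(k-2)<w$ changes in total. In each sweep, give each selected cell its own spare cluster.

The group $G_j$ is in $R$ before its first own sweep and in $L$ after its last. It *rides* its odd own sweeps if $j\notin U$, and its even ones if $j\in U$, by staying in the spare cluster of its cell. In its other own sweeps, it is in $L$ while it lies to the left of the wall, and in $R$ afterwards. At a pause between two own sweeps, it is in $L$ if it rode the preceding sweep, and in $R$ otherwise.

No wall separates a member of $L$ from $G_0$, or a member of $R$ from $G_{m+1}$. No wall of a sweep splits one of its cells. Hence the walls are respected. Writing $S$ for any spare cluster, the successive clusters of $G_j$ are
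$$R\,(S\,L\,R)^{(N_j-1)/2}\,S\,L\quad\text{if }j\notin U,\qquad R\,L\,R\,(S\,L\,R)^{(N_j-1)/2}\,L\quad\text{if }j\in U.$$
Each of its points makes $b_j$ changes in the first case and $b_j+1$ in the second. ∎

**Lemma 4** *Suppose that some clustering respects the walls with instability less than $W$, and consider any optimal clustering. Then $G_0$ stays in one cluster $L$, and $G_{m+1}$ in another cluster $R$. For $j\in[m]$, all points of $G_j$ make the same number of changes, which is at least $b_j$. If it equals $b_j$, then each point of $G_j$:*

1. *stays in a single cluster, other than $L$ and $R$, throughout each odd own sweep;*
2. *at the pause between its own sweeps $h$ and $h+1$, is in $L$ if $h$ is odd and in $R$ if $h$ is even.*

*Proof.* By Lemma 2, the clustering respects the walls and has minimum instability among those that do. No wall splits a group, so a point may copy the labels of another point of its group. All points of a group therefore change equally often. Since the instability is less than $W$, the points of $G_0$ and $G_{m+1}$ never change.

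At the first and last pauses, the walls cut the points into $k$ parts, which must be the $k$ clusters. This defines $L$ and $R$, and shows that $G_1,\dots,G_m$ start in $R$ and end in $L$. At every pause, the sentinels occupy the other $k-2$ clusters.

Fix a point of $G_j$. Its *checkpoints* are the following $3N_j-1$ times, whose three types occur in cyclic order:

- the first step of an own sweep, when it cannot be in $R$;
- the last step of an own sweep, when it cannot be in $L$;
- a pause between two own sweeps, when it must be in $L$ or $R$.

A *run* is a maximal time interval during which the point keeps its label. Three consecutive checkpoints together exclude every label, so a run contains at most two checkpoints. The first run has label $R$ and therefore ends before the first checkpoint. The last run has label $L$ and therefore begins after the last checkpoint. There are thus at least $2+(3N_j-1)/2=b_j+1$ runs, hence at least $b_j$ changes.

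If equality holds, checkpoints $2s-1$ and $2s$ share a run for every $s$. Own sweep $h$ begins at checkpoint $3h-2$ and ends at checkpoint $3h-1$. For odd $h$ these share a run, which proves (1). The pause after own sweep $h$ is checkpoint $3h$. For odd $h$, it shares a run with the next checkpoint, which excludes $R$. For even $h$, it shares a run with the previous one, which excludes $L$. This proves (2). ∎

### 3.2 Every interleaving occurs

The phase of a group is set by the time at which it enters the windows. We can choose it separately for each group.

**Theorem 5** *Let $k\geqslant3$ and $y\in\{0,1\}^m$. There is an instance with non-crossing trajectories, $O(km^3)$ points and $O(m)$ time steps, together with consecutive nonempty groups of points $G_0,\dots,G_{m+1}$ and a time $t$, such that*
$$G_0\cup\bigcup_{j:\,y_j=0}G_j\qquad\text{and}\qquad G_{m+1}\cup\bigcup_{j:\,y_j=1}G_j$$
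*are clusters at time $t$ in every optimal dynamic $k$-clustering.*

*Proof.* Let $a_j=2j-y_j$, so that $1\leqslant a_1<\dots<a_m\leqslant 2m$. Take unit weights and the single-cell windows
$$I_h=\{j: a_j\leqslant h\leqslant a_j+2m\},\qquad a_1\leqslant h\leqslant a_m+2m.$$
Each $I_h$ is an interval containing $1$ or $m$, its ends are nondecreasing in $h$, and $N_j=2m+1$. This is a schedule with $r\leqslant4m$, and its instance has the stated size.

Select every cell and apply Lemma 3 with $U=\emptyset$. The instability of an optimal clustering is less than $B+w$. Since $|G_j|=w$ for $j\in[m]$, Lemma 4 shows that each point of $G_j$ makes exactly $b_j$ changes.

Let $t$ be the pause after the sweep of $I_{2m}$. For $G_j$, that sweep is own sweep number $2m-a_j+1<N_j$, which is odd exactly when $y_j=0$. Lemma 4(2) gives the result. ∎

For $y=(1,0)$, the two clusters are $G_0\cup G_2$ and $G_1\cup G_3$. Their spans intersect and neither contains the other, so no optimal solution is laminar. Three is the least number of clusters for which this can happen, since intervals suffice for $k=2$ [6, Fact 6].

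### 3.3 Hardness for four clusters

When $k=4$, a window with three cells has only two spare clusters to offer. Some cell must go without, and its points pay one extra change. By Lemma 3, they need pay it only once, however often this happens in their odd own sweeps. This behaviour lets us encode vertex cover.

**Lemma 6** *Minimum vertex cover is NP-hard on graphs given with integers $d\geqslant3$ and $m>d$, in unary, such that every vertex is an integer in $(d,m]$ not divisible by $d$, and the two ends of every edge differ by $1$, $d$ or $d+1$.*

*Proof.* Vertex cover is NP-hard on planar graphs of maximum degree three [7]. Such a graph can be drawn in polynomial time in a square grid of polynomial size, with its edges as internally disjoint grid paths [10].

Scale the drawing by $3$, so that each unit segment becomes three unit edges. In each path of even length, choose the middle edge of one such segment. It joins some $(x,y)$ to $(x+1,y)$ or to $(x,y+1)$. Replace it by two edges through $(x+1,y+1)$. The new points are congruent to $(2,1)$ or $(1,2)$ modulo $3$, respectively, so they are unused and pairwise distinct.

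Regard every integer point on a path as a vertex. All paths now have odd length, and replacing an edge by a path of length $2s+1$ increases the minimum size of a vertex cover by exactly $s$. Translate the drawing to positive coordinates, take $d\geqslant3$ larger than every abscissa, and number the point $(x,y)$ by $x+dy$. Let $m$ be the largest number used. ∎

**Theorem 7** *For every fixed $k\geqslant4$, dynamic $k$-clustering on the line is strongly NP-hard, even when $p_1^t<\dots<p_n^t$ at all times.*

*Proof.* First let $k=4$. Take a graph as in Lemma 6, and let $\tau\leqslant m$ be the minimum size of a vertex cover. Call the multiples of $d$ in $[m]$ *guards*. Give them weight $m$, and give all other indices weight $1$.

Each edge $\{i,j\}$ with $i<j$ gets a window with three cells:

- if $j-i\geqslant d$, the cells are $\{i\}$, $[i+1,j-1]$ and $\{j\}$;
- if $j-i=1$, the cells are $[j-d,j-2]$, $\{i\}$ and $\{j\}$.

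The cell containing neither $i$ nor $j$ contains a guard. Indeed, together with $i$ it forms an interval of at least $d$ integers, and $i$ is not a guard.

Go through the intervals
$$[1,d+1],\ [1,d+2],\ [2,d+2],\ [2,d+3],\ \dots,\ [m-d,m].$$
For each one, list it as a single-cell window, and then list all the edge windows that cover exactly this interval. Every edge window gets listed. Between every two consecutive listed windows, insert their intersection, which is nonempty, as a single-cell window.

The ends of the resulting windows are nondecreasing. An inserted window is contained in both its neighbours, so the first and last windows containing any index $j$ are listed ones. Thus $N_j$ is odd, and the odd own sweeps of $G_j$ are exactly those of the listed windows containing $j$. We have a schedule. We claim that the minimum instability $J$ of a clustering that respects its walls satisfies
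$$B+\tau w\leqslant J<B+(\tau+1)w. \tag{$*$}$$

For the upper bound, let $U$ be a minimum vertex cover. In each edge window, leave out the cell of one endpoint that belongs to $U$. Select all other cells of all windows. Lemma 3 applies, because the even own sweeps are those of inserted windows.

For the lower bound, apply Lemma 4 to an optimal clustering. Let $U$ be the set of $j\in[m]$ whose points make more than $b_j$ changes, so that $J\geqslant B+w\,u(U)$. If $U$ contains a guard, then $u(U)\geqslant m\geqslant\tau$. Otherwise, suppose that an edge has neither endpoint in $U$. Its two endpoints and a guard lie in three different cells of its window. Pick a point in each of these three groups. By Lemma 4(1), each of them stays in one cluster other than $L$ and $R$ throughout the sweep. Any two of them are separated by a wall at some step of the sweep, so these three clusters are distinct. This is impossible with $k=4$. Hence $U$ meets every edge, and again $u(U)\geqslant\tau$.

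By Lemma 2 and $(*)$, we have $\tau\leqslant s$ if and only if $\mathrm{OPT}<c\,(B+(s+1)w)$. The number of points, the horizon, the coordinates and $c$ are all integers polynomially bounded in $m$. This proves the case $k=4$.

For $k>4$, take the walls above and append on the right $k-4$ groups of $W$ points, each preceded by a wall at all times. In a clustering that respects the walls with instability less than $W$, each new group has a point that never changes. Its cluster is never available to points outside that group, so the original points have at most four clusters. Thus $J$ is unchanged, and we apply Lemma 2 to the enlarged instance. ∎

## 4 The cost of untangling

Fix a dynamic $k$-clustering $\mathcal C$. At each time, cut $[n]$ at every gap that no cluster straddles, and call the resulting intervals *blocks*. An *untangling* of $\mathcal C$ is a non-overlapping dynamic $k$-clustering in which, at each time, every cluster lies inside a block of $\mathcal C$.

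An untangling has no larger span than $\mathcal C$. Indeed, $\mathcal C$ pays for each gap inside a block at least once, while an untangling pays for it at most once and pays for no other gap. It remains to control the instability, which we do in two ways.

### 4.1 A bound in terms of $k$

We sort the clusters according to random representatives. These are chosen by min-wise sampling [3], so that they rarely change. Randomness shared across time is used for a similar purpose in [1].

**Lemma 8** *Some untangling of $\mathcal C$ has instability at most $3k$ times that of $\mathcal C$.*

*Proof.* Draw a uniformly random ranking of the points, used at all times. The *leader* of a nonempty cluster is its best-ranked point. To *sort* a clustering, list its clusters in the left-to-right order of their leaders, with empty clusters anywhere. Then replace them, in this order, by consecutive intervals with the same sizes and labels. The nonempty clusters of a block come consecutively among the nonempty clusters, and their sizes add up to the size of the block. So sorting $\mathcal C$ at every time gives an untangling.

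Suppose that one point $i$ moves from a cluster $X$ to a cluster $Y$. Let $a$ be the size of $X$ before the move, and $b$ the size of $Y$ after it. We update the sorted clustering in three steps.

1. If $i$ becomes the leader of $Y$, move $Y$, still of size $b-1$, to the place in the list given by $i$. If $i$ also leads $X$, put $Y$ next to $X$.
2. Decrease the size of $X$ by one and increase that of $Y$ by one.
3. If $i$ was the leader of $X$, move $X$, now of size $a-1$, to its new place in the list.

Moving a cluster of size $s$ in the list shifts every other interval by $0$ or $s$. Each cluster then loses at most $s$ points, so at most $ks$ points change label. Step 2 shifts each of the $k-1$ boundaries by at most one, and so relabels at most $k-1$ points. Steps 1 and 3 occur with probabilities $1/b$ and $1/a$. The expected number of relabelled points is therefore at most
$$\frac{k(b-1)}b+(k-1)+\frac{k(a-1)}a<3k.$$

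Decompose each transition of $\mathcal C$ into moves of single points and add up these bounds. The expected instability is at most $3k$ times that of $\mathcal C$, and some ranking does at least as well as the expectation. ∎

### 4.2 A bound in terms of $T$

The second construction cuts the history of each point into nested or disjoint time intervals, as in a segment tree. Once this is done, untangling requires no further change.

A *time tree* is a binary tree of intervals with root $[T]$, in which every node of size at least two is split into two nonempty subintervals. A point *moves in* a node if its label in $\mathcal C$ is not constant on that node.

**Lemma 9** *Fix a time tree, and let $\nu_i$ be the number of nodes in which point $i$ moves. There is an untangling of $\mathcal C$ in which each point $i$ changes cluster at most $\nu_i$ times.*

*Proof.* A *piece* is a pair $(i,v)$, where $v$ is a maximal node in which $i$ does not move. The nodes in which $i$ moves are closed under taking ancestors, so $i$ has $\nu_i+1$ pieces, and they partition $[T]$. We give each piece $(i,v)$ one new label, which $i$ carries throughout $v$. The bound on the number of changes follows.

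We process the pieces by nondecreasing depth of their nodes, and maintain two invariants for every time $t$:

- **(a)** among the points already labelled at time $t$, those with the same new label are consecutive;
- **(b)** if a point has new label $l$ at time $t$, then $C_l^t$ is nonempty and the point lies in its block.

When $(i,v)$ is processed, the node of every earlier piece either contains $v$ or is disjoint from it. So the set $A$ of points already labelled at time $t$, and their new labels, are the same for all $t\in v$. Let $l$ be the label of $i$ in $\mathcal C$ during $v$. Use the first rule that applies.

1. If $i$ has points of $A$ on both sides, and the nearest one on each side carry the same new label, give that label to $i$.
2. If no point of $A$ has new label $l$, give $i$ the label $l$.
3. Otherwise, choose $j\in A$ with new label $l$. Let $j'$ be the point of $A$ nearest to $i$ on the side of $j$, and give $i$ the new label of $j'$.

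Rule 1 preserves (a). If it does not apply, then by (a) the point $i$ does not lie between two points with the same new label. Rules 2 and 3 give $i$ an unused label or the label of a neighbour in $A$, so they also preserve (a).

For (b), fix $t\in v$. Under rule 1, $i$ lies between two points of the required block. Under rule 2, $i\in C_l^t$. Under rule 3, both $i$ and $j$ lie in the block of $C_l^t$. So does $j'$, which lies between them or equals $j$. Thus $i$ is in the same block as $j'$, and inherits (b) from it.

Once all pieces are labelled, (a) and (b) say that the new labels form an untangling. ∎

**Theorem 10** *For non-crossing trajectories and $T\geqslant2$, every dynamic $k$-clustering can be replaced by a non-overlapping one with no larger span and with instability multiplied by at most*
$$\alpha=\min\bigl(3k,\lceil\log_2T\rceil\bigr).$$
*For $T=3$, the factor can be lowered to $3/2$, and this is best possible for $k=4$. For every fixed $k\geqslant 2$, a solution of cost at most $\alpha\cdot\mathrm{OPT}$ can be computed in $O(n^{2k-2}T)$ time.*

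*Proof.* If a point moves in a node, then it changes cluster between two consecutive times of that node. In a balanced time tree, two consecutive times lie together in at most $\lceil\log_2T\rceil$ nodes. Lemmas 8 and 9 now give the first statement.

For $T=3$ there are two time trees. Summed over both, $\nu_i$ equals $0$, $3$ or $4$ when $i$ makes $0$, $1$ or $2$ changes, respectively. One of the trees therefore gives a factor of at most $3/2$. Fact 1 shows that no smaller factor is possible.

Finally, $[n]$ has at most $k!\,(n+1)^{k-1}$ partitions into $k$ labelled intervals. The span of one partition, and the number of changes between two of them, can be computed from the endpoints in $O(k)$ time. A shortest path through $T$ layers of such partitions gives the best non-overlapping solution. ∎

For $T=2$ we get $\alpha=1$, which recovers that case of [6, Fact 6]. Non-overlapping solutions are laminar, so the algorithm of [6, Theorem 8] is also an $\alpha$-approximation, although Theorem 5 shows that it is not exact.

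## 5 Conclusion

Keeping the points in a fixed order does not make optimal clusters simple, but intervals remain a constant-factor approximation for every fixed $k$. Two questions are left open. The first is the complexity of the non-crossing problem for $k=3$, since it is polynomial for $k=2$ and NP-hard for every fixed $k\geqslant4$. The second is whether the loss due to intervals is bounded by a constant independent of $k$ and $T$. Our best lower bound on this loss is $3/2$.
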